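# The forgetting curve and the capacity of a continually adapting adaline

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hirsch's adaline-like network adapts its weights during testing as well as training. His condition for perfect retention admits only \(O(\sqrt d)\) random patterns in \(\mathbf R^d\). We analyze the net for up to \(\alpha d\) random patterns, \(\alpha<1\), with a schedule chosen independently of the patterns and presentations of logarithmic duration. While few labels have changed recently, the recall of every pattern follows an explicit forgetting curve, computed by a random stack that reads the schedule backwards. This gives the capacity for error-free operation over polynomially many steps, when a short supervised warm-up is allowed and a small multiple of \(d/\log d\) labels per pass may be rewritten, each by one presentation. In the limit of slow adaptation the capacity is asymptotically \(d/2\) if every order of presentation must work, and \(d\log 2\) for cyclic order. It rises to \((1-o(1))d\) if recently changed patterns are tested a few extra times.

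*Keywords:* Capacity; Forgetting; Kaczmarz method; Neural networks; On-line training; Rehearsal

## 0. Introduction

Hirsch [8] introduced a network whose weights never stop adapting. When a pattern arrives without a training signal, the net classifies it and then learns its own answer. A label need be given only once, and later use of the memory maintains it.

He asked how the number of patterns, the duration of memory, the ease of relearning, the separation of the patterns and the manner of their presentation constrain one another. His theorems give a sufficient condition: the number of patterns times their largest inner product should be small. Random unit vectors in \(\mathbf R^d\) have inner products of order \(d^{-1/2}\), so this allows \(O(\sqrt d)\) of them. He reported simulations suggesting that much less orthogonality is needed.

Here we determine the trade-offs for \(n\le\alpha d\) random patterns, \(\alpha<1\). The schedule of presentations and training signals must be independent of the patterns, but it need not be periodic or random. It may have as many as \(\exp(c\sqrt d)\) steps, and each presentation lasts a time logarithmic in \(d\) and in the number of steps.

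The main result, Theorem 4.2, is a formula for the recall of any pattern at any time. Put the name of the pattern on a stack and read the schedule backwards. On reading a name, remove it if it is on top of the stack, and then push it with probability \(1/d\). Record the label in force at the step where the stack first empties. The expectation of that label is the recall, up to an error that is uniformly small as long as few labels have changed recently.

Sharp capacities follow. Call a stretch of the schedule containing every pattern a *round*. Suppose the schedule has polynomial length, begins with \(O(\log\log d)\) supervised rounds, and afterwards changes at most a small multiple of \(d/\log d\) labels per round. Then with high probability the net makes no mistake at all, provided \(\alpha\) is below the value in the table. The constant \(b\) is explicit and tends to \(0\) with the learning rate.

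| Order of presentation | Bound on \(\alpha\) |
|---|---|
| Any order | \((1-b)/2\) |
| Cyclic order | \(\log\bigl(2/(1+b)\bigr)\) |
| Extra tests of recently changed patterns | \(1\) |

The first two bounds cannot be raised. The third is the point beyond which the patterns are linearly dependent. The extra tests carry no training signal, and can be a vanishing fraction of all presentations. Thus testing alone lifts the net to the interpolation capacity of an adaline trained in batch.

Sections 1 and 2 describe the net and its response to one pattern. Section 3 introduces the stack. The theorems are stated in Section 4, discussed in Section 5 and proved in Section 6.

### 0.1. Comparison with other approaches

With long presentations the net carries out the normalized adaline rule [14], which is Kaczmarz's projection method [9]. If labels are supplied again on every pass, this rule stores any linearly independent patterns [3]. The classical rule that sees each label once is Hebb's, whose capacity for perfect recall is of order \(d/\log d\) [11]. Adaptation to a filter's own decisions is familiar in equalization [10], and rehearsal in attractor networks has been studied by mean-field methods [12].

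Evron et al. [5] bound the forgetting caused by products of projections, for worst-case data in cyclic or random order. The closest results for random data are those of De Sa, Ahle, Bulatov and Ré [2]. They compute limiting expected losses of the Kaczmarz method on Gaussian data for independent sampling, a repeated permutation, and a permutation alternating with its reverse, using free probability for the last two. Fan and Wang [6] derive the high-dimensional limit of multi-pass stochastic gradient descent with random sampling on bounded time intervals. Those papers include loads \(n\ge d\), which we do not treat. The present estimate holds for every fixed order, for all patterns and times at once, and with changing labels. These are the features needed to exclude a single mistake.

Several tools are borrowed. Expansion in reduced words of centered factors underlies Voiculescu's free products [13]. Comparison of centered Haar moments with Gaussian moments is due to Bordenave and Collins [1]. The link between non-backtracking paths and Chebyshev polynomials of a sample covariance matrix is used by Feldheim and Sodin [7]. The new ingredient is that the coefficients of the expansion are expected payoffs of a Markov chain. They therefore stay bounded however long the schedule is.

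## 1. The network

The net of [8] has weight vector \(M(t)\in\mathbf R^d\) and output \(y(t)\in[-1,1]\). Given a unit input vector \(P\) and a training signal \(I\in\{-1,0,1\}\), it runs by

\[
\frac{dy}{dt}=-y+g(M\cdot P+I),\qquad \frac{dM}{dt}=\lambda(y-M\cdot P)P. \tag{1}
\]

Here \(\lambda>0\), and \(g(x)=\max\{-1,\min\{1,\kappa x\}\}\) is a ramp with gain \(\kappa>1\).

The patterns are \(P^1,\dots,P^n\). A *schedule* is a sequence \((i_k,I_k)\), \(1\le k\le L\). During step \(k\), which occupies \([t_{k-1},t_k]\), the inputs are \(P^{i_k}\) and \(I_k\). The step is a *test* if \(I_k=0\). We assume that the first presentation of a pattern is never a test.

The *target* \(s_k\) is the latest nonzero signal given with pattern \(i_k\), up to and including step \(k\). The *label* of a pattern is the target at its latest presentation, or \(0\) if there has been none. A step is a *change* if it alters a label. The *gap* of a test is the number of distinct patterns presented since the tested pattern last appeared. A *round* is an interval of steps in which all \(n\) patterns appear.

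The response at step \(k\) is *correct* if \(|y(t_k)-s_k|\le(dL)^{-2}\), and *wrong* if \(|y(t_k)+s_k|\le (dL)^{-2}\).

## 2. Phase plane analysis

During one step the recall variable \(x=M\cdot P\) satisfies

\[
\dot x=\lambda(y-x),\qquad \dot y=-y+g(x+I). \tag{2}
\]

Assume \(\lambda<2/(\kappa+1)\), and let \(b\) be the positive root of

\[
\kappa b^2+(1-\lambda)b-\lambda=0. \tag{3}
\]

The left side is positive at \(\lambda\) and at \(1/\kappa\), so \(b<\min\{\lambda,1/\kappa\}\). The line \(x+by=0\) separates the two possible answers to a test.

**Proposition 2.1.** *Let \(s\in\{-1,1\}\), \(\delta>0\) and \(|y(0)|\le1\). Suppose either \(I=s\), or else \(I=0\) and \(s(x(0)+by(0))\ge\delta\). There is \(C=C(\lambda,\kappa,\delta)\) such that, for \(0<\eta\le 1/2\),*

\[
|x(t)-s|+|y(t)-s|\le\eta\quad\text{whenever}\quad t\ge C\log\frac{2+|x(0)|}{\eta}.
\]

*Proof.* By symmetry take \(s=1\). System (2) is the damped oscillator

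\[
\ddot x+(1+\lambda)\dot x+\lambda(x-g(x+I))=0,
\]

whose potential is coercive and has finitely many critical points. Hence every trajectory converges to an equilibrium. If \(I=1\), the only equilibrium is \((1,1)\).

If \(I=0\), put \(u=x+by\). By (3),

\[
\dot u=\frac{\lambda-b}{b}\,u+b\,(g(x)-\kappa x).
\]

Let \(\delta'=\min\{\delta,\kappa^{-1}-b\}\). When \(u=\delta'\) and \(|y|\le1\) we have \(x\le1/\kappa\), so \(g(x)\ge\kappa x\) and \(\dot u>0\). Thus the region \(u\ge\delta'\), \(|y|\le1\) is forward invariant. Its only equilibrium is \((1,1)\).

In both cases \(|x(t)|\le1+|x(0)|e^{-\lambda t}\). So by time \(\lambda^{-1}\log(2+|x(0)|)\) the trajectory is in a fixed compact subset of the basin of \((1,1)\). Near that point the system is linear with eigenvalues \(-\lambda\) and \(-1\). Convergence is therefore uniformly exponential on the compact set. ∎

During a step, \(M\) moves only in the direction of the input. Put \(Q_a=\mathrm{Id}-P^a(P^a)^T\). Then \(M(t_k)=Q_{i_k}M(t_{k-1})+x(t_k)P^{i_k}\), where \(x(t_k)\) is the final recall in step \(k\). A net that answers correctly thus follows closely the *projection dynamics*

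\[
M_0=0,\qquad M_k=Q_{i_k}M_{k-1}+s_kP^{i_k}. \tag{4}
\]

We study (4) for arbitrary prescribed targets \(s_k\in[-1,1]\), with labels and changes defined as before.

## 3. A random stack

Call the indices \(1,\dots,n\) *letters*. A *stack* is a finite string \(\sigma=a_1\cdots a_m\) of letters, with no two neighbors equal. Its top is \(a_1\), its bottom is \(a_m\), and its height is \(|\sigma|=m\).

Put \(p=1/d\). To *read* the letter \(a\) is to do two things:

1. If \(a\) is on top, pop it.
2. Then, with probability \(p\), independently of everything else, push \(a\) on top.

Start from a nonempty stack \(\sigma\) and read \(i_k,i_{k-1},\dots,i_1\). *Halt* as soon as a pop leaves the stack empty. If this happens on reading \(i_l\), the payoff is \(s_l\). If it never happens, the payoff is \(0\). Let \(h_k(\sigma)\) be the expected payoff. It depends on the schedule and on \(d\), but not on the patterns.

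Clearly \(|h_k|\le1\), and \(h_k(\sigma)=0\) for \(|\sigma|>k\). If \(a=i_k\), and \(\tau\) is a nonempty stack whose top is not \(a\), then

\[
h_k(a)=s_k,\qquad h_k(\tau)=h_k(a\tau)=(1-p)h_{k-1}(\tau)+p\,h_{k-1}(a\tau). \tag{5}
\]

The *forgetting curve* of pattern \(j\) is

\[
f^j_k=h_k(j).
\]

To connect the stack with the net, define

\[
X_a=\frac{\mathrm{Id}-d\,P^a(P^a)^T}{d-1},\qquad V(a_1\cdots a_m)=X_{a_1}\cdots X_{a_{m-1}}P^{a_m}.
\]

**Proposition 3.1.** *For any unit vectors \(P^a\), the solution of (4) is*

\[
M_k=\sum_{\sigma\ne\emptyset}h_k(\sigma)V(\sigma).
\]

*Proof.* We have \(Q_a=(1-p)(\mathrm{Id}+X_a)\) and \(Q_aX_a=p(\mathrm{Id}+X_a)\). For \(\tau\) as in (5), this gives

\[
Q_aV(\tau)=(1-p)\bigl(V(\tau)+V(a\tau)\bigr),\qquad Q_aV(a\tau)=p\bigl(V(\tau)+V(a\tau)\bigr). \tag{6}
\]

Also \(Q_aV(a)=0\). The nonempty stacks are partitioned into the one-letter stack \(a\) and the pairs \(\{\tau,a\tau\}\). The claim follows by induction from (5). ∎

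Since \(X_jP^j=-P^j\), we have \(P^j\cdot V(j\tau)=-P^j\cdot V(\tau)\). Therefore

\[
M_k\cdot P^j=f^j_k+\sum_{\tau}\bigl(h_k(\tau)-h_k(j\tau)\bigr)\,P^j\cdot V(\tau), \tag{7}
\]

summed over nonempty stacks whose top is not \(j\). The sum will turn out to be noise. Its coefficients are small unless the label of the bottom letter has changed recently, by the second part of the following lemma.

**Lemma 3.2.** *Let \(n\le\alpha d\) with \(0<\alpha<1\), and put \(\rho=\alpha^{-1/4}\).*

*(a) Start from the empty stack and read, without halting, any string with \(n'\) distinct letters. The final stack is empty with probability at least \(1-n'/d\). It has height at least \(m\) with probability at most \(\alpha^m\).*

*(b) There is \(\theta=\theta(\alpha)\in(0,1)\) with the following property. Start from a nonempty stack \(\sigma\) and read any \(R\) consecutive rounds. The probability of not halting is at most \(2\rho^{|\sigma|}\theta^R\).*

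Suppose pattern \(j\) has been changed by step \(k\). Define its *age* \(R_j(k)\) as the largest number of disjoint rounds contained in the interval from its latest change to step \(k\). The *recent load* is

\[
W_k=\sum_j\theta^{R_j(k)},
\]

summed over the patterns that have been changed by step \(k\). Always \(W_k\le n\).

## 4. Training on many patterns

Put \(\Lambda=\log(dL)\), with \(d\ge2\). Below, \(c\) and \(C\) denote positive constants, respectively small and large enough. In Theorem 4.2 and Corollary 4.3 they depend only on \(\alpha\). Afterwards they may also depend on \(\lambda\), \(\kappa\) and \(\delta\).

**Hypothesis 4.1.**

**Random patterns:** \(n\le\alpha d\), where \(0<\alpha<1\). The patterns are independent, and either all uniform on the unit sphere or all uniform on \(\{\pm d^{-1/2}\}^d\).

**Independent schedule:** The schedule and targets are fixed before the patterns are drawn.

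**Lifetime:** \(\Lambda\le c\sqrt d\). (In particular, \(d\) is large.)

**Duration of presentation:** \(t_k-t_{k-1}\ge C\Lambda\).

**Initial values:** \(M(t_0)=0\) and \(|y(t_0)|\le1\).

**Slow adaptation:** \(\lambda<2/(\kappa+1)\).

The first theorem concerns the projection dynamics and uses only the first three assumptions.

**Theorem 4.2.** *With probability at least \(1-1/d\), for all \(j\le n\) and all \(k\le L\),*

\[
\bigl|M_k\cdot P^j-f^j_k\bigr|\le C\sqrt{\frac{W_k\Lambda}{d}}+d^{-2}.
\]

A special case describes the Kaczmarz method in an arbitrary order.

**Corollary 4.3.** *Under the same three assumptions, let \(\Pi=Q_{a_1}\cdots Q_{a_L}\) for a fixed string \(a_1\cdots a_L\). Let \(v\) be a further independent random pattern. Let \(F\) be the probability that a stack which starts empty and reads \(a_1,\dots,a_L\), without halting, ends empty. With probability at least \(1-1/d\),*

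\[
|v\cdot\Pi v-F|\le C\sqrt{\Lambda/d}.
\]

Since \(\Pi^T\Pi\) is again such a product, this also evaluates \(|\Pi v|^2\).

We return to System (1), under all of Hypothesis 4.1. The *margin* of a test \(k\) is the nonrandom number

\[
G_k=s_k\bigl(f^{i_k}_{k-1}+b\,s_{k-1}\bigr).
\]

Its second term is the influence of the preceding answer.

**Theorem 4.4.** *Let \(\delta>0\), and suppose \(W_{k-1}\le cd/\Lambda\) at every test \(k\). With probability at least \(1-1/d\):*

*(a) If \(G_k\ge\delta\) at every test, then every response is correct.*

*(b) If the first test with \(G_k<\delta\) has \(G_k\le-\delta\), then the response to that test is wrong.*

Call a schedule *\(W\)-regular* if it can be cut into consecutive rounds, the last possibly incomplete, so that:

- an initial block of at least \(C\log\Lambda\) rounds, the *warm-up*, contains no tests, and no changes except first presentations;
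- each later round contains at most \(W\) changes.

Rounds may have any length and any order. The warm-up labels are arbitrary. They could all be \(-1\), with each real label supplied later, once.

**Theorem 4.5.** *There is \(R_1=R_1(\alpha,\lambda,\kappa)\) such that, in each of the following cases, with probability at least \(1-1/d\) every response is correct.*

*(a) \(n\le cd/\Lambda\), and the schedule is arbitrary.*

*(b) \(\alpha<(1-b)/2\), and the schedule is \((cd/\Lambda)\)-regular.*

*(c) \(\alpha<\log\bigl(2/(1+b)\bigr)\), and the schedule is \((cd/\Lambda)\)-regular with cyclic order \(1,\dots,n,1,\dots,n,\dots\).*

*(d) \(\alpha<1\), the schedule is \((cd/\Lambda)\)-regular, and every test of a pattern of age less than \(R_1\) has gap at most \((1-b)d/4\).*

*In case (b), moreover, at every step after the warm-up every pattern would receive the correct response if it were tested next.*

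The constants in (b) and (c) are best possible. So is the order of the rewriting rate in the last assertion, for schedules of polynomial length.

**Theorem 4.6.** *Let \(n=\lfloor\alpha d\rfloor\), with \(d\) large. The following schedules exist with \(L\le d^2\).*

*(a) If \((1-b)/2<\alpha<1\), there is a \(1\)-regular schedule for which some response is wrong with probability at least \(1-1/d\).*

*(b) If \(\log\bigl(2/(1+b)\bigr)<\alpha<1\), there is such a schedule with cyclic order.*

*(c) For spherical patterns and any \(\alpha\in(0,1)\), there is a \(\lceil16d/\log d\rceil\)-regular schedule at whose end, with probability tending to \(1\), some pattern would receive the wrong response if tested next.*

## 5. Discussion

The forgetting curve shows what endangers a memory. Reversing a label disturbs each of the other patterns only slightly. But as they restore their own recall, they undo part of the reversal. One pass through \(\alpha d\) of them leaves the new label with strength about \(2e^{-\alpha}-1\), and many passes leave about \(1-2\alpha\). The capacities in Theorem 4.5(b) and (c) are the loads at which these numbers equal \(b\).

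The curve also shows how testing helps. Every presentation of a pattern since its latest change gives the stack another chance to halt with the right payoff. What matters between presentations is the number of distinct intervening patterns. However often they are repeated, \(n'\) of them cannot bring the curve below \(1-2n'/d\). After a bounded number of rounds a memory is consolidated, and one presentation per round suffices.

The condition in Theorem 4.5(d) is cheap to meet. Start with a cyclic \(W\)-regular schedule, \(W=O(d/\Lambda)\). After each block of \(\lfloor(1-b)d/8\rfloor\) steps past the warm-up, insert a test of every pattern rewritten in the current round or the preceding \(R_1\) rounds. Each insertion has at most \((R_1+1)W=o(d)\) steps. The gap condition then holds, and the added tests are a fraction \(O(1/\Lambda)\) of the schedule.

These theorems do not contain Hirsch's. For nearly orthogonal patterns, his result covers all sufficiently frequent schedules at once, with a presentation time independent of their length. Ours covers each schedule fixed in advance, and the presentation time grows logarithmically. We do not address his question about arbitrary linearly separable sets, and we prove no converse for \(n>d\).

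At linear load we also require the warm-up, so it is the relabeling of familiar patterns that takes one presentation. It would be interesting to treat an unending stream in which new patterns arrive and old ones retire. The retired letters would then accumulate on the stack, and Lemma 3.2 would no longer apply.

## 6. Proofs of theorems

We write \(\|Z\|_q=(\mathbf E|Z|^q)^{1/q}\). Single bars denote the Euclidean norm of a vector and the operator norm of a matrix.

### 6.1. Proof of Lemma 3.2

(a) On stacks formed from the \(n'\) letters, the weights

\[
(1-n'/d)(d-1)^{-|\sigma|} \tag{8}
\]

sum to \(1\), since there are \(n'(n'-1)^{m-1}\) stacks of height \(m\ge1\). Reading \(a\) resamples each pair \(\{\tau,a\tau\}\), with \(\tau\) possibly empty, at odds \((d-1):1\). So every reading preserves the law (8). Under this law, height at least \(m\ge1\) has probability

\[
\frac{n'}{d}\left(\frac{n'-1}{d-1}\right)^{m-1}\le\alpha^m.
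\]

For any initial stack, call its letters *old* and those pushed later *new*. The new letters lie above the old ones, and they evolve exactly like a stack started empty. Give the initial stack the law (8). Then the stack started empty is never higher than a stack with law (8), which proves (a).

(b) Suppose \(a\) is on top at some moment. By (a), with probability at least \(1-\alpha\) it is uncovered just before its next reading. So with probability at least \(\gamma=(1-\alpha)/2\) it is popped at that reading and not pushed back. Repeat this with the letter below it. Starting at the beginning of a round, the top \(m\) letters (or all, if there are fewer) are popped within \(m\) rounds with probability at least \(\gamma^m\).

Fix integers \(\ell,m\ge1\). Let \(\psi_R\) be the probability that after \(R\) rounds the process has not halted and fewer than \(\ell\) old letters have been popped. By (a), there are at least \(m\) new letters at that time with probability at most \(\alpha^m\). The preceding paragraph gives

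\[
\psi_{R+m+\ell}\le\psi_R-\gamma^{m+\ell}(\psi_R-\alpha^m),
\]

and hence

\[
\psi_R\le\alpha^m+(1-\gamma^{m+\ell})^{\lfloor R/(m+\ell)\rfloor}. \tag{9}
\]

Let \(H\) be the number of new letters after \(R\) rounds. By (a), \(\mathbf E\rho^{2H}\le(1-\sqrt\alpha)^{-1}\). Let \(Y_R\) be \(\rho\) to the power of the height after \(R\) rounds, or \(0\) if the process has halted. By Cauchy–Schwarz,

\[
\mathbf EY_R\le\rho^{|\sigma|}(1-\sqrt\alpha)^{-1/2}\bigl(\rho^{-\ell}+\sqrt{\psi_R}\bigr).
\]

Choose \(\ell\), then \(m\), then \(R=R_0\) large, depending only on \(\alpha\). By (9) we can make the right side at most \(\rho^{|\sigma|}/2\).

By the Markov property, the probability of not halting in \(R\) rounds is at most \(\rho^{|\sigma|}2^{-\lfloor R/R_0\rfloor}\). Take \(\theta=2^{-1/R_0}\). ∎

We record a consequence. Suppose the bottom letter \(a\) of \(\sigma\) has been changed by step \(k\), and has label \(s\) after that step. If the process halts without reading beyond the latest change of \(a\), its payoff is \(s\). Therefore

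\[
|h_k(\sigma)-s|\le4\rho^{|\sigma|}\theta^{R_a(k)}. \tag{10}
\]

If \(a\) has never been changed, then \(h_k(\sigma)=0\).

### 6.2. The noise

Let \(\xi=\sqrt d\,P\), where \(P\) has either of the two pattern distributions. Let \(\zeta\) be a standard Gaussian vector in \(\mathbf R^d\).

**Lemma 6.1.** *There is an absolute constant \(C_0\) with the following property. If \(d\ge8\) and \(\varepsilon\ge C_0\sqrt{K/d}\), then for all choices of coordinate indices,*

\[
\left|\mathbf E\prod_{l=1}^K(\xi_{u_l}\xi_{v_l}-\delta_{u_lv_l})\prod_{l=1}^{K'}\xi_{z_l}\right|
\le
\mathbf E\prod_{l=1}^K\bigl(\zeta_{u_l}\zeta_{v_l}-(1-\varepsilon)\delta_{u_lv_l}\bigr)\prod_{l=1}^{K'}\zeta_{z_l}.
\]

*Proof.* Both sides vanish for odd \(K'\), so let \(2J=2K+K'\). For a pairing \(\pi\) of the \(2J\) index positions, let \(\delta_\pi\) be \(1\) if all paired indices agree, and \(0\) otherwise. Let \(\nu(\pi)\) count the \(l\le K\) for which \(\pi\) pairs the position of \(u_l\) with that of \(v_l\). By Wick's formula and the binomial theorem, the right side is

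\[
\sum_\pi\varepsilon^{\nu(\pi)}\delta_\pi. \tag{11}
\]

For binary patterns the left side is \(0\) or \(1\). If it is \(1\), then \(u_l\ne v_l\) for all \(l\), and each index occurs an even number of times. Some \(\pi\) then has \(\delta_\pi=1\) and \(\nu(\pi)=0\), so (11) is at least \(1\).

For spherical patterns, a moment of degree \(2J\) is the corresponding Gaussian moment multiplied by

\[
\mu(J)=\frac{(d/2)^J\,\Gamma(d/2)}{\Gamma(d/2+J)}\le1.
\]

So the expectation on the left is \(\sum_\pi D_{\nu(\pi)}\delta_\pi\), where

\[
D_\nu=\sum_{l=0}^{\nu}(-1)^l\binom\nu l\mu(J-l).
\]

It suffices to show \(|D_\nu|\le(C_0\sqrt{\nu/d})^\nu\) for \(1\le\nu\le K\).

The number \(\mu(J)\) is the ratio of the gamma densities of shapes \(d/2+J\) and \(d/2\), both evaluated at \(d/2\). By Stirling's formula the denominator is at least a constant times \(d^{-1/2}\). Fourier inversion gives

\[
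\mu(J)=C_d\int_{-\infty}^\infty e^{itd/2}(1+it)^{-d/2-J}\,dt,\qquad C_d\le C\sqrt d,
\]

with \(C_d\) independent of \(J\). Forming \(D_\nu\) multiplies the integrand by \((-it)^\nu\). Since \(J\ge\nu\),

\[
|D_\nu|\le C\sqrt d\int\left(\frac{t^2}{1+t^2}\right)^{\nu/2}(1+t^2)^{-d/4}\,dt.
\]

With \(v=t^2/(1+t^2)\), we have

\[
v^{\nu/2}(1+t^2)^{-d/8}\le v^{\nu/2}e^{-vd/8}\le(4\nu/d)^{\nu/2}.
\]

Finally, \(\int(1+t^2)^{-d/8}dt\le C/\sqrt d\). This proves the bound. ∎

Put \(r=\alpha^{1/3}\), so that \(r>\sqrt\alpha\) and \(\rho r<1\).

**Proposition 6.2.** *There are \(c_0,C>0\), depending only on \(\alpha\), with the following property. Suppose there are at most \(\alpha d+1\) random patterns, \(q\ge2\) is even, \(m\ge1\), and \(qm\le c_0d\). Fix a letter \(j\) and a vector \(w\) of nonnegative weights on the letters. Let*

\[
Z=\sum_\tau \omega(\tau)\,P^j\cdot V(\tau),
\]

*summed over stacks \(\tau=a_1\cdots a_m\) with \(a_1\ne j\), where the \(\omega(\tau)\) are nonrandom and \(|\omega(\tau)|\le w_{a_m}\). Then*

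\[
\|Z\|_q\le C\,r^m|w|\sqrt{qm/d}.
\]

*Proof.* By adding unused patterns, assume \(n=\lfloor\alpha d\rfloor+1\). Put

\[
\varepsilon=C_0\sqrt{qm/d},\qquad \beta=(1-\varepsilon)n/d.
\]

For small \(c_0\) we have \(\varepsilon\le1/2\), \(m<n\le d\), and \(\alpha/2\le\beta\le\alpha^{5/6}\). In particular \(\sqrt\beta/r\) is bounded away from \(1\).

*Step 1: comparison with Gaussian paths.* A *path* is a sequence

\[
\gamma=(a_0,v_1,a_1,\dots,v_m,a_m)
\]

of letters \(a_l\) and coordinates \(v_l\), with \(a_0=j\). It is *reduced* if consecutive letters differ. Writing \(\xi^a=\sqrt d\,P^a\) and expanding in coordinates gives

\[
Z=\frac{(-1)^{m-1}}{d(d-1)^{m-1}}\sum_{\gamma\ \mathrm{reduced}}\omega(a_1\cdots a_m)\,
\xi^{a_0}_{v_1}\prod_{l=1}^{m-1}\bigl(\xi^{a_l}_{v_l}\xi^{a_l}_{v_{l+1}}-\delta_{v_lv_{l+1}}\bigr)\,\xi^{a_m}_{v_m}. \tag{12}
\]

Let \(A\) be a \(d\times n\) matrix of independent standard Gaussians. To any path, reduced or not, attach the list of \(2m\) entries

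\[
A_{v_1a_0},\ A_{v_1a_1},\ A_{v_2a_1},\ A_{v_2a_2},\ \dots,\ A_{v_ma_m}.
\]

A *link* is a pair of neighboring positions in the list. Give the links \((2l-1,2l)\) weight \(\vartheta_e=1\), and the links \((2l,2l+1)\) weight \(\vartheta_e=1-\varepsilon\). Let \(\delta_e=1\) if the two positions of link \(e\) hold the same variable, and \(\delta_e=0\) otherwise. Define

\[
Y(\gamma)=\sum_{\mathcal E}\ \prod_{e\in\mathcal E}(-\vartheta_e\delta_e)\prod_{\text{positions not covered by }\mathcal E}(\text{entry}),
\]

where \(\mathcal E\) runs over all sets of disjoint links. Wick's formula gives, for any paths,

\[
\mathbf E\,Y(\gamma_1)\cdots Y(\gamma_q)=\sum_\pi\delta_\pi\prod_{\text{links }e\in\pi}(1-\vartheta_e)\ \ge0. \tag{13}
\]

Here \(\pi\) runs over pairings of the \(2qm\) positions, and \(\delta_\pi\) indicates that paired positions hold the same variable.

For a reduced path, \(\delta_e=0\) on all links \((2l-1,2l)\). So \(Y(\gamma)\) is the product appearing in (12), with each \(\xi^a\) replaced by column \(a\) of \(A\), and \(\delta\) replaced by \((1-\varepsilon)\delta\).

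Expand \(\mathbf EZ^q\) using (12). Each expectation factors over the letters, and Lemma 6.1 applies to each factor. By (13), adding the nonreduced paths can only increase the resulting bound. Hence

\[
\|Z\|_q\le\frac1{d(d-1)^{m-1}}\Bigl\|\sum_{\text{all }\gamma}w_{a_m}Y(\gamma)\Bigr\|_q. \tag{14}
\]

*Step 2: summing the paths.* The sum in (14) is coordinate \(j\) of \(F_{2m}w\), where \(F_l\) is the following matrix. Take the alternating product \(A^TAA^T\cdots\) of \(l\) factors. Sum over all ways of replacing disjoint neighboring pairs, \(A^TA\) by \(-d\,\mathrm{Id}\) and \(AA^T\) by \(-\beta d\,\mathrm{Id}\).

According to whether the last factor is replaced, we find \(F_0=\mathrm{Id}\), \(F_1=A^T\), and

\[
F_{2l+2}=F_{2l+1}A-dF_{2l},\qquad F_{2l+1}=F_{2l}A^T-\beta dF_{2l-1}.
\]

Eliminating the odd terms gives \(F_{2m}=d^m\phi_m(A^TA/d)\), where

\[
\phi_0=1,\qquad\phi_1(x)=x-1,\qquad\phi_{l+1}(x)=(x-1-\beta)\phi_l(x)-\beta\phi_{l-1}(x). \tag{15}
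\]

Put \(U=\phi_m(A^TA/d)\,e_j\). Since \((d/(d-1))^{m-1}\le3\), inequality (14) yields

\[
\|Z\|_q\le3\,\|U\cdot w\|_q. \tag{16}
\]

*Step 3: bidiagonal form.* Take \(j=1\). We use the bidiagonal model [4]. Multiplying on the left and right by orthogonal matrices, the right one fixing \(e_1\), reduces \(A\) to upper bidiagonal form. Its entries are independent chi variables, \(\chi_d,\chi_{d-1},\dots\) on the diagonal and \(\chi_{n-1},\chi_{n-2},\dots\) above it.

Let \(B\) be the upper left \((m+1)\times(m+1)\) corner, divided by \(\sqrt d\), and put \(J=B^TB\). A polynomial of degree \(m\) in a tridiagonal matrix, applied to \(e_1\), involves only this corner. Therefore \(U\) and \(\phi_m(J)e_1\) have the same first coordinate and the same length.

Let \(B_0\) be upper bidiagonal of the same size, with \(1\) on the diagonal and \(\sqrt\beta\) above it. Put \(J_0=B_0^TB_0\) and \(\Delta=J-J_0\). Induction in (15) gives

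\[
\phi_m(J_0)e_1=\beta^{m/2}e_{m+1}. \tag{17}
\]

Gaussian concentration gives \(\|\chi_l-\sqrt l\|_{q'}\le C\sqrt{q'}\) for all \(l\) and all \(q'\ge1\). So each of the \(2m+1\) bidiagonal entries of \(B-B_0\) has \(L^{2qm}\) norm at most

\[
C\bigl(\sqrt{qm/d}+m/d+\varepsilon\bigr)\le C'\sqrt{qm/d}.
\]

Taking their maximum costs a factor \((2m+1)^{1/(2qm)}\le2\). The norm \(|B-B_0|\) is at most twice that maximum, and \(|\Delta|\le4|B-B_0|+|B-B_0|^2\). Consequently

\[
\bigl\|\,|\Delta|\,\bigr\|_{qm}\le C\sqrt{qm/d}. \tag{18}
\]

Put \(\mathcal K(z)=(1+z)(1+\beta z)\,\mathrm{Id}-zJ_0\). By (15), as formal power series,

\[
\sum_{l\ge0}\phi_l(J)z^l=(1+\beta z)\bigl(\mathcal K(z)-z\Delta\bigr)^{-1}
=(1+\beta z)\sum_{l\ge0}\mathcal K^{-1}\bigl(z\Delta\,\mathcal K^{-1}\bigr)^l. \tag{19}
\]

The singular values of \(B_0\) lie between \(1-\sqrt\beta\) and \(1+\sqrt\beta\). So each eigenvalue of \(J_0\) has the form \(1+\beta+2\sqrt\beta\cos t\). The corresponding eigenvalue of \(\mathcal K(z)\) is

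\[
(1-\sqrt\beta e^{it}z)(1-\sqrt\beta e^{-it}z).
\]

Thus \(\mathcal K^{-1}\) is analytic, with norm at most \(C\), on the disk \(|z|\le1/r\).

In the last sum of (19), only terms with \(l\le m\) contribute to the coefficient of \(z^m\). The term \(l=0\) contributes \(\phi_m(J_0)\). Cauchy's estimate gives

\[
|\phi_m(J)-\phi_m(J_0)|\le Cr^m\sum_{l=1}^m(C|\Delta|)^l.
\]

By (18), for small \(c_0\) the right side has \(L^q\) norm at most \(Cr^m\sqrt{qm/d}\). Together with (17), this shows

\[
\|U_1\|_q\le Cr^m\sqrt{qm/d},\qquad\bigl\|\,|U|\,\bigr\|_q\le Cr^m. \tag{20}
\]

The law of \(U\) is invariant under orthogonal maps fixing \(e_1\). So, given \(U_1\) and \(|U|\), the component of \(U\) orthogonal to \(e_1\) has a uniformly distributed direction. A coordinate of a uniform unit vector in \(\mathbf R^{n-1}\) has \(L^q\) norm at most \(C\sqrt{q/(n-1)}\). Therefore

\[
\|U\cdot w\|_q\le w_1\|U_1\|_q+C|w|\sqrt{q/(n-1)}\ \bigl\|\,|U|\,\bigr\|_q.
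\]

Since \(n>\alpha d\), the proposition follows from (16) and (20). ∎

We also need a bound for vectors. Call \(S=\sum_{|\sigma|=m}\omega(\sigma)V(\sigma)\) a *level sum* of height \(m\) if its coefficients are nonrandom and \(|\omega|\le1\). For an extra independent pattern \(P^0\), we have \(\mathbf E(P^0\cdot S)^2=\mathbf E|S|^2/d\). Proposition 6.2 with \(q=2\) therefore gives

\[
\mathbf E|S|\le Cr^m\sqrt{md}\qquad(2m\le c_0d). \tag{21}
\]

### 6.3. Proof of Theorem 4.2 and Corollary 4.3

Proposition 6.2 does not cover very high stacks, so we truncate. Let \(D=\lceil C_1\Lambda\rceil\), with \(C_1\) large, and let \(q\) be an even integer in \([3\Lambda,3\Lambda+2]\). The lifetime assumption ensures \(q(D+1)\le c_0d\). Put

\[
\widetilde M_k=\sum_{1\le|\sigma|\le D}h_k(\sigma)V(\sigma).
\]

With \(a=i_k\), equations (5) and (6) give \(Q_a\widetilde M_{k-1}+s_kP^a-\widetilde M_k=E_k\), where

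\[
E_k=\sum_{|\tau|=D,\ \mathrm{top}(\tau)\ne a}\bigl[(1-p)h_{k-1}(\tau)V(a\tau)-p\,h_{k-1}(a\tau)V(\tau)\bigr].
\]

This is a sum of two level sums, of heights \(D+1\) and \(D\). The \(Q_a\) are contractions, so

\[
|M_k-\widetilde M_k|\le\sum_{l\le L}|E_l|.
\]

As in (7),

\[
\widetilde M_k\cdot P^j=f^j_k+\sum_{m=1}^{D-1}Z_m+P^j\cdot S_{jk}.
\]

Here \(Z_m\) is the part of the sum (7) with \(|\tau|=m\). The vector \(S_{jk}\) is the level sum of \(h_k(\tau)V(\tau)\) over stacks of height \(D\) whose top is not \(j\).

The \(E_l\) and \(S_{jk}\) together involve at most \((n+2)L\) level sums. By (21), for large \(C_1\) their expected norms total at most \(d^{-3}/2\). So with probability at least \(1-1/(2d)\), their norms total at most \(d^{-2}\).

The stacks \(\tau\) and \(j\tau\) have the same bottom letter \(a\). By (10),

\[
|h_k(\tau)-h_k(j\tau)|\le8\rho^{m+1}w_a,
\]

where \(w_a=\theta^{R_a(k)}\) if \(a\) has been changed by step \(k\), and \(w_a=0\) otherwise. Since \(|w|^2\le W_k\) and \(\rho r<1\), Proposition 6.2 gives

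\[
\Bigl\|\sum_{m<D}Z_m\Bigr\|_q\le C\sqrt{\frac{qW_k}{d}}\sum_{m\ge1}\sqrt m\,(\rho r)^m\le C'\sqrt{\frac{W_k\Lambda}{d}}.
\]

By Markov's inequality, the absolute value of the sum exceeds \(e\) times this bound with probability at most \(e^{-q}\le(dL)^{-3}\). A union bound over the \(nL\) pairs \((j,k)\) proves Theorem 4.2. ∎

For the corollary, add \(v\) as pattern \(0\) and replace \(\alpha\) by \((1+\alpha)/2\). Present \(v\) with target \(1\), and then present \(a_L,\dots,a_1\) with target \(0\). The final weight vector is \(\Pi v\). Only one pattern is ever changed, so the recent load is at most \(1\).

The stack started from the letter \(0\) halts exactly when no new letter covers \(0\) after \(a_1,\dots,a_L\) have been read. Its expected payoff is therefore \(F\), and Theorem 4.2 applies. ∎

### 6.4. Proof of Theorem 4.4

Work on the event of Theorem 4.2, and put \(\eta=(dL)^{-2}\). Suppose inductively that every step before \(k\) ended with both \(x\) and \(y\) within \(\eta\) of its target. Since the \(Q_a\) are contractions,

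\[
|M(t_{k-1})-M_{k-1}|\le k\eta\le d^{-2}. \tag{22}
\]

The two terms of (4) are orthogonal, so \(|M_l|^2\le l\). Step \(k\) thus begins with \(|x|\le\sqrt L+1\).

If \(I_k\ne0\), Proposition 2.1 and the assumption on duration extend the induction to step \(k\).

If step \(k\) is a test, then at its beginning

\[
\bigl|s_k(x+by)-G_k\bigr|\le C\sqrt{W_{k-1}\Lambda/d}+3d^{-2}\le\delta/2,
\]

provided \(c\) is small. When \(G_k\ge\delta\), Proposition 2.1 with \(s=s_k\) extends the induction. When \(G_k\le-\delta\), the same proposition with \(s=-s_k\) shows that the response is wrong. ∎

### 6.5. Proof of Theorem 4.5

We first check the recent load. In case (a), \(W_k\le n\). In a \(W\)-regular schedule with \(R\) warm-up rounds, from the end of the warm-up onwards,

\[
W_k\le n\theta^{R-1}+\frac{2W}{1-\theta}.
\]

Indeed, a label unchanged since the first round has age at least \(R-1\). A label changed \(l\ge1\) rounds before the current round has age at least \(l-1\). With suitable constants, the load hypothesis of Theorem 4.4 holds in every case.

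Now let step \(k\) test pattern \(j\), with gap \(n'\). Start the stack from \(j\) and read \(i_{k-1},i_{k-2},\dots\). By Lemma 3.2(a), with probability at least \(1-n'/d\) the letter \(j\) is uncovered when it is first read. The payoff is then \(s_k\). Hence

\[
G_k\ge1-2n'/d-b. \tag{23}
\]

This gives a fixed positive margin in cases (a) and (b).

In case (c), the \(n-1\) intervening letters are distinct. So \(j\) is uncovered exactly when none of them is pushed. This has probability \((1-p)^{n-1}\ge e^{-\alpha}\), and therefore \(G_k\ge2e^{-\alpha}-1-b>0\).

In case (d), choose \(R_1\) so that \(4\rho\theta^{R_1}\le(1-b)/2\). Then \(G_k\ge(1-b)/2\). This follows from (10) if the age is at least \(R_1\), and from (23) otherwise.

Theorem 4.4(a) now gives the conclusion in all four cases. Finally, Theorem 4.2 holds for all \(j\) and \(k\) on one event. In case (b), the bound (23) and the argument of Section 6.4 thus apply equally to any pattern that might be tested next. ∎

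### 6.6. Proof of Theorem 4.6

Each schedule starts with \(\lceil\log^2d\rceil\) cyclic rounds in which every training signal is \(-1\).

(a), (b). Next present pattern \(1\) with signal \(+1\). Then make \(R\) passes through \(2,\dots,n\) with signal \(-1\). Finally test pattern \(1\), at step \(k\). The number \(R\) is fixed, and \(R=1\) gives cyclic order. The schedule is \(1\)-regular, and \(W_{k-1}\le1+o(1)\).

Let \(F\) be the probability that a stack started empty is empty after reading the \(R\) passes backwards. The stack started from the letter \(1\) has payoff \(+1\) with probability \(F\). Otherwise its payoff is \(-1\), except with probability \(o(1)\), by Lemma 3.2(b) applied to the warm-up. Since \(s_{k-1}=-1\),

\[
G_k=2F-1-b+o(1).
\]

For \(R=1\) we have \(F=(1-p)^{n-1}\to e^{-\alpha}\). So (b) follows from Theorem 4.4(b).

For (a), compare with a stack on the letters \(2,\dots,n\) that has the invariant law (8). It ends empty with probability \(1-(n-1)/d\). It coincides with its new part once all old letters have been popped. Apply Lemma 3.2(b) to this alphabet, and note that \(\rho^{|\sigma|}\) has bounded mean under (8). Some old letter survives with probability at most \(C\theta^R\), so

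\[
F\le1-\frac{n-1}{d}+C\theta^R.
\]

Thus \(G_k\le1-2\alpha-b+C'\theta^R+o(1)\). For large fixed \(R\) this is negative and bounded away from \(0\), and Theorem 4.4(b) applies.

(c) Put \(W=\lceil16d/\log d\rceil\). After the warm-up, present patterns \(1,\dots,W\) with signal \(+1\). There are no tests, so (22) holds throughout and the final output is close to \(+1\).

Let \(M^*\) be the solution of (4) at the end of the warm-up. By Theorem 4.2 and (10), with probability at least \(1-1/d\) we have \(|M^*\cdot P^a+1|\le2d^{-2}\) for all \(a\). Define

\[
N_0=0,\qquad N_l=Q_lN_{l-1}+2P^l\quad(1\le l\le W).
\]

On that event, the final weight vector is within \(O(1/d)\) of \(M^*+N_W\).

We have

\[
4W-|N_W|^2=\sum_{l\le W}(P^l\cdot N_{l-1})^2.
\]

Since \(P^l\) is independent of \(N_{l-1}\) and \(|N_{l-1}|^2\le4(l-1)\), this nonnegative sum has mean at most \(2W^2/d\). So \(|N_W|^2\ge W\) with probability tending to \(1\).

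The patterns \(P^a\) with \(a>W\) are independent of \(N_W\). A coordinate of a spherical pattern has density of order \(\sqrt d\,(1-t^2)^{(d-3)/2}\). It therefore exceeds \(2/\sqrt W\) with probability \(d^{-1/8+o(1)}\). There are of order \(d\) such patterns, so with probability tending to \(1\) one of them satisfies \(P^a\cdot N_W\ge2\).

That pattern has label \(-1\), but its recall is at least \(1-o(1)\). By Proposition 2.1, a test of it produces the wrong response. ∎

## References

[1] C. Bordenave, B. Collins, Strong asymptotic freeness for independent uniform variables on compact groups associated to nontrivial representations, Invent. Math. 237 (2024); arXiv:2012.08759.

[2] C. De Sa, T.D. Ahle, Y. Bulatov, C. Ré, Stochastic optimization under power-law spectra: tight bounds and shuffling analysis, arXiv:2609.36271 (2026).

[3] S. Diederich, M. Opper, Learning of correlated patterns in spin-glass networks by local learning rules, Phys. Rev. Lett. 58 (1987) 949–952.

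[4] I. Dumitriu, A. Edelman, Matrix models for beta ensembles, J. Math. Phys. 43 (2002) 5830–5847.

[5] I. Evron, E. Moroshko, R. Ward, N. Srebro, D. Soudry, How catastrophic can catastrophic forgetting be in linear regression?, in: Proc. 35th Conference on Learning Theory, 2022.

[6] Z. Fan, L. Wang, High-dimensional learning dynamics of multi-pass stochastic gradient descent in multi-index models, arXiv:2601.21093 (2026).

[7] O.N. Feldheim, S. Sodin, A universality result for the smallest eigenvalues of certain sample covariance matrices, Geom. Funct. Anal. 20 (2010) 88–123.

[8] M.W. Hirsch, On-line training of a continually adapting adaline-like network, Neurocomputing 15 (1997).

[9] S. Kaczmarz, Angenäherte Auflösung von Systemen linearer Gleichungen, Bull. Int. Acad. Polon. Sci. Lett. A 35 (1937) 355–357.

[10] O. Macchi, E. Eweda, Convergence analysis of self-adaptive equalizers, IEEE Trans. Inform. Theory 30 (1984) 161–176.

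[11] R.J. McEliece, E.C. Posner, E.R. Rodemich, S.S. Venkatesh, The capacity of the Hopfield associative memory, IEEE Trans. Inform. Theory 33 (1987) 461–482.

[12] N. Shaham, J. Chandra, G. Kreiman, H. Sompolinsky, Stochastic consolidation of lifelong memory, Sci. Rep. 12 (2022) 13107.

[13] D.V. Voiculescu, K.J. Dykema, A. Nica, Free Random Variables, American Mathematical Society, Providence, RI, 1992.

[14] B. Widrow, M.E. Hoff, Adaptive switching circuits, IRE WESCON Convention Record, Part 4 (1960) 96–104.
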